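\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\textbf{Reordered $m$-Set Douglas-Rachford Algorithms and the Number of Orders They Need}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $m$-set Douglas-Rachford (DR) operator reflects a point into $m$ closed convex sets in turn and averages the outcome with the starting point. For $m\ge3$ its iteration can fail to solve a consistent feasibility problem. We ask whether varying the order of the reflections repairs it, and how many orders this takes. The answer is exactly $(m-2)2^{m-2}+1$. For an explicit family of this size, $m-1$ projections carry every common fixed point into the intersection of the sets. The resulting deterministic and randomly reshuffled algorithms solve every consistent problem in Hilbert space, with no constraint qualification. For any smaller family, no finite combination of projections and affine operations recovers a solution in general, even for subspaces. In contrast, $3(m-1)$ operators suffice when each of them omits a set.
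\end{abstract}

\section{Introduction}

\textbf{Contribution of this paper.} Let $C_i$, $i\in I:=\{1,\ldots,m\}$, $m\ge2$, be nonempty closed convex subsets of a real Hilbert space $\HH$, with projections $P_i$ and reflections $R_i:=2P_i-\Id$. The convex feasibility problem (CFP) asks for a point of $C:=\bigcap_{i\in I}C_i$. Censor and Mansour \cite[Section 4]{CM} studied the $m$-set-DR operator $\frac12(\Id+R_m\cdots R_1)$ and proved that its fixed point set is $C$ when $\operatorname{int}C\ne\emptyset$.

For two sets no interior point is needed, because the ``shadow'' $P_1x$ of a fixed point $x$ is always a solution \cite[Corollary 3.9]{BCL}:
\begin{equation}\label{eq:two}
P_1\bigl(\Fix\tfrac12(\Id+R_2R_1)\bigr)=C_1\cap C_2 .
\end{equation}
For three lines in the plane, however, there can be a fixed point none of whose three projections is a solution \cite[Example 2.1]{ABT}.

The operator depends on an arbitrary choice: each of the $m!$ orders $\sigma$ of the sets gives its own operator $T_\sigma$. Can the interior point be dispensed with by using several orders, and if so, how many? We have not seen this question posed. We answer it as follows.

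First, we exhibit a family $W_m$ of $(m-2)2^{m-2}+1$ orders for which
\begin{equation}\label{eq:main}
P_{m-1}\cdots P_2P_1\Bigl(\bigcap_{\sigma\in W_m}\Fix T_\sigma\Bigr)=C
\end{equation}
holds for arbitrary closed convex sets (Theorem \ref{thm:fix}). For $m=2$ this is \eqref{eq:two}. We deduce that the iterated shadows of a string-averaging scheme, and of a scheme that reshuffles the sets at random, converge weakly to a solution whenever one exists (Theorem \ref{thm:conv}).

Second, no smaller family works, however the shadow is built from projections and affine combinations (Theorem \ref{thm:count}). Thus $m=2,3,4,5,6$ sets require exactly $1,3,9,25,65$ orders. In particular, the extraction of a solution from a fixed point of a single 3-set-DR operator, reported in \cite{ABT} as attempted without success, is impossible by these means.

Third, the exponential growth occurs only when every operator visits every set. For $r$-set-DR operators with $2\le r<m$, the least number needed lies between $m-1$ and $3(m-1)$ (Theorem \ref{thm:short}).

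\textbf{The framework.} The theory of averaged operators gives weak convergence to a common fixed point, so the work lies in proving \eqref{eq:main}. Reflections into subspaces are involutions and can be cancelled from an equation. Reflections into convex sets need not even be injective. We show that the fixed point equations force equality in enough nonexpansivity estimates to justify the cancellations. Forcing equality around a cycle is a familiar device; see \cite{BT} and \cite[Theorem 2.1]{BM}. The lower bound uses the standard construction of covering graphs from voltages \cite{GT}. The number $(m-2)2^{m-2}+1$ is the cycle rank of the $m$-cube with antipodal vertices identified.

\textbf{Current literature.} Several schemes for many sets avoid constraint qualifications by using 2-set-DR operators. Examples are the cyclic and averaged methods of Borwein and Tam \cite{BT} and the anchored method of Bauschke, Noll and Phan \cite{BNP}. Arag\'on Artacho, Censor and Gibali \cite{ACG} use $r$-set-DR operators cyclically. They assume $\operatorname{int}C\ne\emptyset$ and suggest relaxing this in their Remark 3.13. More general controls are studied in \cite{BGR}.

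Han, Su and Xie \cite{HSX} prove linear convergence in expectation of an $r$-set-DR method for hyperplanes sampled with replacement. Random permutation as a remedy for a divergent multi-block method appears, for ADMM on linear systems, in \cite{SLY}. The influence of the order on the fixed point set is examined for two operators by Bauschke and Moursi \cite{BM}, and for products of linear reflections by Alwadani, Bauschke and Wang \cite{ABW}. Weak convergence of the shadows for two sets follows from a theorem of Svaiter \cite{Sv}. To our knowledge, \eqref{eq:main} is new for every $m\ge3$, even with all $m!$ orders in place of $W_m$.

\textbf{Potential computational advantages.} The deterministic scheme is practical only for small $m$. The reshuffled scheme costs $m$ projections per iteration and needs neither a product space nor a stored list of orders. For affine sets we bound its infeasibility with a constant independent of $m$ (Proposition \ref{prop:affine}). We prove no rate for general convex sets and report no experiments.

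\textbf{Structure of the paper.} Section \ref{sec:prelim} fixes the terminology and treats the case in which a reflection preserves a distance. Section \ref{sec:alg} presents the algorithms, the proof of \eqref{eq:main} and the convergence results. Section \ref{sec:count} determines how many operators are needed.

\section{Preliminaries}\label{sec:prelim}

\begin{defn}
A \emph{string} is a sequence $\sigma=(i_1,\ldots,i_r)$ of distinct elements of $I$. An \emph{order} is a string of length $m$. We put
\[
V_\sigma:=R_{i_r}\cdots R_{i_1},\qquad T_\sigma:=\tfrac12(\Id+V_\sigma),
\]
with $V_\sigma:=\Id$ for the empty string. For a family $W$ of strings,
\[
F_W:=\bigcap_{\sigma\in W}\Fix T_\sigma=\bigcap_{\sigma\in W}\Fix V_\sigma\supseteq C .
\]
For $S\subseteq I$, the strings $S^\uparrow$ and $S^\downarrow$ list $S$ in increasing and in decreasing order, respectively.
\end{defn}

We use the following standard facts; see \cite[Chapters 3--5]{BC}.

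\begin{prop}\label{prop:std}
\begin{enumerate}
\item The projection of $u$ onto a nonempty closed convex set $X$ is the unique $p\in X$ with $\langle u-p,w-p\rangle\le0$ for all $w\in X$.
\item Reflections are nonexpansive. Hence $T_\sigma$ is firmly nonexpansive, and for $u\in\HH$ and $z\in\Fix T_\sigma$,
\begin{equation}\label{eq:fne}
\|T_\sigma u-z\|^2\le\|u-z\|^2-\|T_\sigma u-u\|^2 .
\end{equation}
\item If $T:\HH\to\HH$ is nonexpansive and $Tx^k-x^k\to0$, then every weak cluster point of $\{x^k\}$ is in $\Fix T$.
\item Let $F\ne\emptyset$. If $\|x^k-z\|$ is nonincreasing for every $z\in F$ (Fej\'er monotonicity) and all weak cluster points of $\{x^k\}$ are in $F$, then $\{x^k\}$ converges weakly to a point of $F$.
\end{enumerate}
\end{prop}

An algorithm that composes and averages the operators $T_\sigma$, $\sigma\in W$, never leaves a point of $F_W$. To solve the CFP from every starting point, it must therefore be able to recover a solution from each point of $F_W$. We allow very general ways of doing so.

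\begin{defn}
A point is \emph{reachable} from $x$ if it lies in the smallest subset of $\HH$ that contains $x$ and is closed under $P_1,\ldots,P_m$ and under finite affine combinations. A family $W$ is \emph{adequate} if, for every CFP with $C\neq\emptyset$ in any Hilbert space and every $x\in F_W$, some point of $C$ is reachable from $x$. We denote by $N(m,r)$ the least size of an adequate family of strings of length $r$.
\end{defn}

Reflections, relaxations, extrapolations and circumcenters all produce reachable points. The coefficients and the number of operations may depend on the problem.

If a composition of nonexpansive operators fixes two points, or exchanges them, then each factor preserves the distance of the pair that it receives. The next lemma says what this implies for a reflection.

\begin{lem}\label{lem:eq}
Let $P$ be the projection onto a nonempty closed convex set $X$, and let $R:=2P-\Id$.
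\begin{enumerate}
\item If $\|Ru-Rv\|=\|u-v\|$, then $\|u-Rv\|=\|Ru-v\|$.
\item If $Ru=v$ and $\|v-Rv\|=\|u-v\|$, then $Rv=u$.
\item If $R$ preserves all distances among $u_1,\ldots,u_\ell$, then $P\bigl(\frac1\ell\sum_s u_s\bigr)=\frac1\ell\sum_s Pu_s$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Write $u=p+a$ and $v=q+b$ with $p=Pu$ and $q=Pv$. Then $Ru=p-a$, $Rv=q-b$, and
\[
0=\|u-v\|^2-\|Ru-Rv\|^2=4\langle a,p-q\rangle+4\langle b,q-p\rangle .
\]
Both terms on the right are nonnegative by Proposition \ref{prop:std}(i), so
\begin{equation}\label{eq:orth}
\langle a,p-q\rangle=\langle b,p-q\rangle=0 .
\end{equation}
Hence $u-Rv=(p-q)+(a+b)$ and $Ru-v=(p-q)-(a+b)$ have equal norms.

(ii) The hypothesis of (i) holds, and $\|Ru-v\|=0$.

(iii) Let $p_s:=Pu_s$, and let $\bar u$ and $\bar p\in X$ be the means of the $u_s$ and of the $p_s$. By \eqref{eq:orth}, $\langle u_s-p_s,p_s-\bar p\rangle=0$. So for $w\in X$,
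\[
\langle u_s-p_s,w-\bar p\rangle=\langle u_s-p_s,w-p_s\rangle\le0 .
\]
Averaging over $s$ gives $\langle\bar u-\bar p,w-\bar p\rangle\le0$, that is, $P\bar u=\bar p$.
\end{proof}

\section{Reordered $m$-set Douglas-Rachford}\label{sec:alg}

\subsection{The algorithms}

\begin{defn}
The family $W_m$ consists of the order $(1,2,\ldots,m)$ and of all orders
\[
(S^\uparrow,\,m,\,j,\,D^\downarrow),
\]
where $1\le j\le m-2$ and $S,D$ are complementary, possibly empty, subsets of $\{1,\ldots,m-1\}\setminus\{j\}$. The \emph{iterated shadow} operator is $\Pi:=P_{m-1}\cdots P_2P_1$.
\end{defn}

An order of the displayed form determines $j$ and $S$, and it does not end with $m$. Therefore
\[
|W_m|=(m-2)2^{m-2}+1 .
\]
For example, $W_2=\{(1,2)\}$ and $W_3=\{(1,2,3),(3,1,2),(2,3,1)\}$.

For the first scheme, fix finitely many lists of orders $\sigma^t_1,\ldots,\sigma^t_{\gamma(t)}$, $t=1,\ldots,p$, such that every order of $W_m$ occurs in some list. Fix also weights $w_t>0$ with sum $1$.

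\medskip
\noindent\textbf{Algorithm 1. The String-Averaging Reordered DR Scheme.}

\noindent\textbf{Initialization:} Choose any $x^0\in\HH$.

\noindent\textbf{Iterative Step:} From $x^k$ compute
\[
x^{k+1}=\sum_{t=1}^p w_t\,T_{\sigma^t_{\gamma(t)}}\cdots T_{\sigma^t_2}T_{\sigma^t_1}(x^k).
\]

\noindent A single list gives a cyclic method. Lists of length one give a simultaneous method.

\medskip
\noindent\textbf{Algorithm 2. The Randomly Reshuffled DR Scheme.}

\noindent\textbf{Initialization:} Choose any $x^0\in\HH$.

\noindent\textbf{Iterative Step:} Draw an order $\sigma_k$ uniformly, independently of the earlier draws, and put
\[
x^{k+1}=T_{\sigma_k}(x^k).
\]

\noindent In both schemes the approximate solution at step $k$ is $\Pi x^k$. It is not fed back into the iteration.

\subsection{Convergence proofs}

Given $x\in\HH$, we write
\[
y_S:=V_{S^\uparrow}x\qquad(S\subseteq I).
\]
Thus $y_\emptyset=x$, and $y_{S\cup\{k\}}=R_ky_S$ whenever $k$ exceeds all elements of $S$. The following cancellation lemma would be immediate if the reflections were involutions.

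\begin{lem}\label{lem:cancel}
Let $U\subseteq I$ and let $M:\HH\to\HH$ be nonexpansive. Suppose that
\begin{equation}\label{eq:hyp}
V_{(U\setminus S)^\downarrow}\,M\,y_S=x\qquad\text{for all }S\subseteq U .
\end{equation}
Then:
\begin{enumerate}
\item $My_S=y_{U\setminus S}$ for all $S\subseteq U$;
\item $R_ky_{S\cup\{k\}}=y_S$ whenever $S\subseteq U$ and $k\in U$ exceeds all elements of $S$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $|U|$, for all $M$ at once. For $U=\emptyset$, (i) is the hypothesis and (ii) is void.

Otherwise let $k:=\max U$ and $U':=U\setminus\{k\}$. Let $S,D$ be complementary subsets of $U'$. Applying \eqref{eq:hyp} to $S\cup\{k\}$ and to $S$ gives
\[
V_{D^\downarrow}(MR_k)y_S=x\qquad\text{and}\qquad V_{D^\downarrow}(R_kM)y_S=x .
\]
So both $MR_k$ and $R_kM$ satisfy the hypothesis for $U'$. By induction, (ii) holds for the indices in $U'$, and
\begin{equation}\label{eq:both}
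MR_ky_S=y_D=R_kMy_S .
\end{equation}
Nonexpansivity of $M$, and then of $R_k$, yields
\[
\|y_S-R_ky_S\|\ \ge\ \|My_S-y_D\|\ \ge\ \|y_D-R_ky_D\| .
\]
The same chain holds with $S$ and $D$ interchanged, so both inequalities are equalities. Lemma \ref{lem:eq}(ii), with $u=My_S$ and $v=y_D$, gives
\[
My_S=R_ky_D=y_{D\cup\{k\}} .
\]
This is (i) for sets that do not contain $k$. The first equality in \eqref{eq:both} is (i) for sets that do. The second equality in \eqref{eq:both} now reads $R_ky_{D\cup\{k\}}=y_D$, which is (ii) for the index $k$.
\end{proof}

\begin{thm}[Common fixed points]\label{thm:fix}
Let $C_1,\ldots,C_m\subseteq\HH$ be nonempty, closed and convex. They are not assumed to intersect. If $x\in F_{W_m}$, then $\Pi x\in C$ and
\begin{equation}\label{eq:perp}
\langle x-\Pi x,\,z-z'\rangle=0\qquad\text{for all }z,z'\in C .
\end{equation}
In particular $\Pi x=P_Cx$, and $\Pi(F_W)=C$ for every family $W\supseteq W_m$.
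\end{thm}

\begin{proof}
Put $n:=m-1$, $J:=\{1,\ldots,m-2\}$ and $K:=J\cup\{n\}$. For $S\subseteq K$ write $\overline S:=K\setminus S$. We show that the centroid
\[
c:=2^{-n}\sum_{S\subseteq K}y_S
\]
lies in $C$ and equals $\Pi x$.

\smallskip
\emph{Step 1: cancellation.} For complementary subsets $S,D$ of $J$, the order
\begin{equation}\label{eq:uni}
(S^\uparrow,n,m,D^\downarrow)
\end{equation}
belongs to $W_m$. Indeed, it is $(1,\ldots,m)$ if $D=\emptyset$, and otherwise we take $j=\max D$. So Lemma \ref{lem:cancel} applies with $U=J$ and $M=R_mR_n$. It gives $R_mR_ny_S=y_{J\setminus S}$ for $S\subseteq J$, or equivalently,
\begin{equation}\label{eq:a}
R_my_{\overline S}=y_S\qquad(S\subseteq J).
\end{equation}
For each $j\in J$ the lemma also applies with $U=K\setminus\{j\}$ and $M=R_jR_m$. It gives
\begin{equation}\label{eq:b}
R_jR_my_S=y_{\overline S\setminus\{j\}}\qquad(S\subseteq K\setminus\{j\}).
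\end{equation}

\smallskip
\emph{Step 2: reversing \eqref{eq:a}.} We claim that
\begin{equation}\label{eq:c}
R_my_S=y_{\overline S}\qquad\text{for all }S\subseteq K\text{ with }S\ne J .
\end{equation}
If $n\in S$, this is \eqref{eq:a}. It remains to treat proper subsets of $J$, so we may assume $m\ge3$. For $S\subseteq J$ define
\[
\mu(S):=\|y_S-y_{\overline S}\| .
\]
Let $S\subsetneq J$, $j\in J\setminus S$ and $E:=\overline{S\cup\{j\}}$. By \eqref{eq:b}, the operator $R_jR_m$ exchanges $y_S$ and $y_E$. By \eqref{eq:a}, $R_my_E=y_{S\cup\{j\}}$. Thus
\[
(y_S,\ y_E)\ \xrightarrow{\ R_m\ }\ (R_my_S,\ y_{S\cup\{j\}})\ \xrightarrow{\ R_j\ }\ (y_E,\ y_S),
\]
and both steps preserve the distance of the pair. Lemma \ref{lem:eq}(i), applied to the second step, gives
\[
\|R_my_S-y_S\|=\|y_E-y_{S\cup\{j\}}\|=\mu(S\cup\{j\}).
\]
With \eqref{eq:a} and the nonexpansivity of $R_m$ we obtain
\begin{equation}\label{eq:mu}
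\mu(S)\ \ge\ \|R_my_S-R_my_{\overline S}\|=\|R_my_S-y_S\|=\mu(S\cup\{j\}).
\end{equation}
So $\mu$ is nonincreasing with respect to inclusion. On the other hand, Lemma \ref{lem:cancel}(ii) for $U=K\setminus\{1\}$ gives $R_ny_{\{n\}}=y_\emptyset$. Hence
\[
\mu(J)=\|y_J-y_{\{n\}}\|\ \ge\ \|R_ny_J-R_ny_{\{n\}}\|=\|y_K-y_\emptyset\|=\mu(\emptyset).
\]
Therefore $\mu$ is constant and equality holds in \eqref{eq:mu}. Lemma \ref{lem:eq}(ii), with $R=R_m$, $u=y_{\overline S}$ and $v=y_S$, proves \eqref{eq:c}.

\smallskip
\emph{Step 3: $c\in C$.} Let $j\in J$. A subset of $K\setminus\{j\}$ differs from $J$, so \eqref{eq:c} can be substituted into \eqref{eq:b}. This gives
\[
R_jy_{D\cup\{j\}}=y_D\qquad(D\subseteq K\setminus\{j\}).
\]
For the indices $n$ and $m$ we already have $R_ny_S=y_{S\cup\{n\}}$ and $R_my_{\overline S}=y_S$, for $S\subseteq J$. Thus, for each $i\in I$, the subsets of $K$ split into disjoint pairs $(A,B)$ with $R_iy_A=y_B$. For each such pair,
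\[
\tfrac12(y_A+y_B)=P_iy_A\in C_i .
\]
The point $c$ is the mean of these midpoints, so $c\in C_i$.

\smallskip
\emph{Step 4: $c=\Pi x$.} Let $c_k:=2^{-k}\sum_{S\subseteq\{1,\ldots,k\}}y_S$, so that $c_0=x$ and $c_n=c$. Fix $k\in K$ and consider the points $y_S$ with $S\subseteq\{1,\ldots,k-1\}$. If $k\in J$, they are fixed by $R_kR_k$, by Lemma \ref{lem:cancel}(ii) for $U=J$. If $k=n$, they are fixed by $(R_mR_n)^2$, by Step 1. In both cases $R_k$ preserves the distances among them. Since $P_ky_S=\frac12(y_S+y_{S\cup\{k\}})$, Lemma \ref{lem:eq}(iii) gives $P_kc_{k-1}=c_k$. Hence $\Pi x=c$.

\smallskip
\emph{Step 5: orthogonality.} Let $z\in C$. As $x$ is reflected along an order of $W_m$, the distance to $z$ never increases and ends at its initial value. So it is constant. Every $y_S$, $S\subseteq K$, is visited along one of the orders \eqref{eq:uni}, and hence $\|y_S-z\|^2=\|x-z\|^2$. Subtracting the same identity for $z'\in C$ gives $\langle x-y_S,z-z'\rangle=0$. Averaging over $S$ gives \eqref{eq:perp}.

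Taking $z'=\Pi x$ shows that $\Pi x=P_Cx$. The last assertion follows because $C\subseteq F_W\subseteq F_{W_m}$ and $\Pi$ fixes every point of $C$.
\end{proof}

The operator $\Pi$ need not be weakly continuous, so we need an asymptotic form of this theorem. We write $d(u,X)$ for the distance from $u$ to a set $X$.

\begin{lem}\label{lem:asym}
Let $\{x^k\}$ be bounded, with $T_\sigma x^k-x^k\to0$ for every $\sigma\in W_m$. Then, for all $i\in I$ and $z,z'\in C$,
\[
d(\Pi x^k,C_i)\to0\qquad\text{and}\qquad\langle x^k-\Pi x^k,z-z'\rangle\to0 .
\]
\end{lem}

\begin{proof}
Let $\mathcal U$ be a free ultrafilter on the nonnegative integers. The ultrapower $\widehat\HH$ consists of the bounded sequences in $\HH$, modulo those whose norms tend to $0$ along $\mathcal U$. It is a Hilbert space with $\langle[u^k],[v^k]\rangle=\lim_{\mathcal U}\langle u^k,v^k\rangle$; see \cite{He}.

The operator $\widehat P_i[u^k]:=[P_iu^k]$ is well defined, nonexpansive and idempotent. Its range $\widehat C_i$ consists of the classes of bounded sequences in $C_i$. This set is nonempty and convex, and it is closed because it equals $\Fix\widehat P_i$. The inequality of Proposition \ref{prop:std}(i) passes to the limit, so $\widehat P_i$ is the projection onto $\widehat C_i$.

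By hypothesis, $[x^k]$ is a common fixed point of the DR operators of the sets $\widehat C_i$ for the orders in $W_m$. Apply Theorem \ref{thm:fix} in $\widehat\HH$, regarding $z$ and $z'$ as constant sequences. It gives both asserted limits along $\mathcal U$. Since $\mathcal U$ is arbitrary, they hold as ordinary limits.
\end{proof}

\begin{thm}[Convergence]\label{thm:conv}
Let $C_1,\ldots,C_m\subseteq\HH$ be closed and convex, with $C\ne\emptyset$. For any $x^0\in\HH$, the sequence generated by Algorithm 1 converges weakly to a point $x^*\in F_{W_m}$. Moreover, $d(\Pi x^k,C_i)\to0$ for every $i\in I$, and
\[
\Pi x^k\rightharpoonup\Pi x^*=P_Cx^*\in C .
\]
The same holds almost surely for Algorithm 2.
\end{thm}

\begin{proof}
Let $W\supseteq W_m$ be the set of orders in the lists for Algorithm 1, and the set of all orders for Algorithm 2. Let $z\in F_W$.

For Algorithm 1, put $u^k_{t,0}:=x^k$ and $u^k_{t,s}:=T_{\sigma^t_s}u^k_{t,s-1}$. By \eqref{eq:fne} and the convexity of $\|\cdot\|^2$,
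\[
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\sum_{t=1}^pw_t\sum_{s=1}^{\gamma(t)}\|u^k_{t,s}-u^k_{t,s-1}\|^2 .
\]
So $\{x^k\}$ is Fej\'er monotone with respect to $F_W$, and $u^k_{t,s}-x^k\to0$ for all $t,s$. For $\sigma=\sigma^t_s$ it follows that
\[
\|T_\sigma x^k-x^k\|\le\|x^k-u^k_{t,s-1}\|+\|u^k_{t,s}-x^k\|\to0 .
\]

For Algorithm 2, \eqref{eq:fne} gives Fej\'er monotonicity for every outcome of the draws. Each $x^k$ takes finitely many values and is independent of $\sigma_k$. Summing \eqref{eq:fne} and taking expectations gives
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\frac1{m!}\sum_{\sigma\in W}\EE\|T_\sigma x^k-x^k\|^2\le\|x^0-z\|^2 .
\end{equation}
So, almost surely, $T_\sigma x^k-x^k\to0$ for every $\sigma\in W$.

In both cases Proposition \ref{prop:std}(iii) and (iv) give $x^k\rightharpoonup x^*\in F_W$, and Lemma \ref{lem:asym} applies. Let $v$ be a weak cluster point of the bounded sequence $\{\Pi x^k\}$. The functions $d(\cdot,C_i)$ are weakly lower semicontinuous, so $v\in C$. Also $\langle x^*-v,z-z'\rangle=0$ for all $z,z'\in C$. Hence $v=P_Cx^*$, which equals $\Pi x^*$ by Theorem \ref{thm:fix}. The weak cluster point is therefore unique, and the sequence converges weakly to it.
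\end{proof}

\subsection{Special cases}\label{sec:special}

For $m=2$, Algorithm 1 with the single order $(1,2)$ is the classical DR algorithm. For $m=3$, the single list $(1,2,3),(3,1,2),(2,3,1)$ gives the full sweeps of the cyclic algorithm of \cite[Algorithm 3.2]{ACG} with $r=3$. That algorithm therefore solves every consistent three-set problem, provided that the solution is read off as $P_2P_1x^k$.

For affine sets, the factor $m!$ in \eqref{eq:sum} does not enter the bound on the infeasibility of the shadows, if these too are taken in random order. For an order $\tau=(i_1,\ldots,i_m)$ let $\Pi_\tau:=P_{i_m}\cdots P_{i_1}$.

\begin{prop}\label{prop:affine}
If the $C_i$ are closed affine subspaces with $C\ne\emptyset$, then Algorithm 2 satisfies
\[
\sum_{k=0}^\infty\EE\Bigl[\frac1m\sum_{i\in I}d(\Pi_{\sigma_k}x^k,C_i)^2\Bigr]\le4\,d(x^0,C)^2 .
\]
\end{prop}

\begin{proof}
Fix $x$, and let $S$ be a uniformly random subset of $I$. Given $S$, let $\alpha$ and $\beta$ be independent uniform orderings of $S$ and of $I\setminus S$. Let
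\[
v(S):=\EE_\alpha\|V_\alpha x-\EE_\alpha V_\alpha x\|^2 .
\]
The order $\sigma$ formed by $\alpha$ followed by the reverse of $\beta$ is uniformly distributed. The $R_i$ are now isometric involutions, so $V_\sigma=V_\beta^{-1}V_\alpha$ and
\[
\EE\|V_\sigma x-x\|^2=\EE\|V_\alpha x-V_\beta x\|^2\ge\EE[v(S)+v(I\setminus S)]=2\,\EE v(S).
\]
Since the $R_i$ are affine, $\Pi_\tau x=\EE_S V_{\tau|S}\,x$, where $\tau|S$ is the ordering that $\tau$ induces on $S$. For independent uniform orders $\tau,\tau'$, Jensen's inequality gives
\[
\EE\|\Pi_\tau x-\Pi_{\tau'}x\|^2\le\EE\|V_{\tau|S}\,x-V_{\tau'|S}\,x\|^2=2\,\EE v(S).
\]
The point $\Pi_{\tau'}x$ lies in $C_i$ for the last index $i$ of $\tau'$, which is uniform and independent of $\tau$. Consequently
\[
\EE\Bigl[\frac1m\sum_{i\in I}d(\Pi_\tau x,C_i)^2\Bigr]\le\EE\|V_\sigma x-x\|^2=4\,\EE\|T_\sigma x-x\|^2 .
\]
Apply this to $x=x^k$ and use \eqref{eq:sum} with $z=P_Cx^0$.
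\end{proof}

\section{The least number of orders}\label{sec:count}

All our inadequate families come from one construction.

\begin{lem}\label{lem:orbit}
Let $W$ be a family of strings and let $g_1,\ldots,g_m$ be involutions of a set. Suppose that a point $\omega_0$ has an infinite orbit $\Omega$ under the group they generate, and that
\[
g_{i_r}\cdots g_{i_1}\omega_0=\omega_0\qquad\text{for every }(i_1,\ldots,i_r)\in W .
\]
Then:
\begin{enumerate}
\item $W$ is not adequate, and it fails already for closed linear subspaces;
\item there are nonempty affine subspaces of a finite-dimensional space for which $F_W\ne\emptyset$ but $C=\emptyset$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) In $\ell^2(\Omega)$, with unit vectors $\delta_\omega$, take $C_i=L_i:=\{f\mid f\circ g_i=f\}$. Then $P_if=\frac12(f+f\circ g_i)$ and $R_i\delta_\omega=\delta_{g_i\omega}$. So $\delta_{\omega_0}\in F_W$. A function in $C$ is constant on the infinite set $\Omega$, so $C=\{0\}$. The set of finitely supported functions with sum $1$ contains $\delta_{\omega_0}$ and is closed under the $P_i$ and under affine combinations. It does not contain $0$, so no point of $C$ is reachable.

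(ii) Let $B$ be the finite set of points obtained from $\omega_0$ by at most $m$ applications of the involutions. Identify $\RR^B$ with the functions that vanish outside $B$, and take
\[
C_i:=\Bigl\{f\in L_i\cap\RR^B\ \Big|\ \sum_\omega f(\omega)=1\Bigr\}.
\]
If $\omega$ and $g_i\omega$ lie in $B$, then the projection $\frac12(\delta_\omega+\delta_{g_i\omega})$ of $\delta_\omega$ onto $L_i$ belongs to $C_i$. It is therefore also the projection onto $C_i$. Thus every $C_i$ is nonempty, and again $\delta_{\omega_0}\in F_W$. A point of $C$ would be a function in $\bigcap_iL_i=\{0\}$ with sum $1$, so $C=\emptyset$.
\end{proof}

Infinite dimension is used in (i) only to exclude recovery procedures of all lengths at once. If $B$ is enlarged to allow $\ell\ge m$ applications, the subspaces $L_i\cap\RR^B$ give a consistent finite-dimensional problem on which every procedure with at most $\ell$ projections fails.

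\begin{thm}[The exact number]\label{thm:count}
For every $m\ge2$,
\[
N(m,m)=(m-2)2^{m-2}+1 .
\]
This is also the least size of a family $W$ of orders for which $F_W\neq\emptyset$ always implies $C\neq\emptyset$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:fix}, the family $W_m$ has both properties. Let $W$ be a family of at most $(m-2)2^{m-2}$ orders. We verify the hypothesis of Lemma \ref{lem:orbit}.

Let $G$ be the quotient of $(\mathbb Z/2\mathbb Z)^m$ by the subgroup generated by $(1,\ldots,1)$, and let $e_i\in G$ be the class of the $i$th unit vector. Then $|G|=2^{m-1}$, each $e_i$ is nonzero, and $e_1+\cdots+e_m=0$. Let $\mathcal A$ be the real vector space of $m$-tuples $a=(a_i)_{i\in I}$ of functions $a_i:G\to\RR$ that satisfy
\[
a_i(q+e_i)=-a_i(q)\qquad(q\in G).
\]
Its dimension is $m2^{m-2}$. Let $\mathcal B\subseteq\mathcal A$ consist of the tuples of the form $a_i(q)=h(q+e_i)-h(q)$, with $h:G\to\RR$. Exactly the constant functions $h$ give the zero tuple, so $\dim\mathcal B=2^{m-1}-1$.

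Each $a\in\mathcal A$ defines involutions of $G\times\RR$ by
\[
g_i(q,t):=(q+e_i,\ t+a_i(q)).
\]
Applied along an order $\sigma$, they carry $\omega_0:=(0,0)$ to a point $(0,\varphi_\sigma(a))$, where $\varphi_\sigma$ is a linear functional on $\mathcal A$. The common kernel of the $\varphi_\sigma$, $\sigma\in W$, has dimension at least
\[
m2^{m-2}-(m-2)2^{m-2}=2^{m-1}>\dim\mathcal B .
\]
Choose $a$ in this kernel and outside $\mathcal B$. Then every order of $W$ returns $\omega_0$ to itself.

The orbit $\Omega$ of $\omega_0$ projects onto $G$. If it were the graph of a function $h$, we would have $h(q+e_i)=h(q)+a_i(q)$ for all $i$ and $q$, contrary to $a\notin\mathcal B$. So $\Omega$ contains points $(q,t)$ and $(q,t+s)$ with $s\ne0$, and some element $g$ of the generated group maps the first to the second. The involutions commute with translations of the real coordinate. Hence $g^k(q,t)=(q,t+ks)$ for all $k$, and $\Omega$ is infinite.
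\end{proof}

The number of projections in $\Pi$ is also the least possible, even if all $m!$ orders are used. In $\RR^G$ take $C_i:=\{f\mid f(\,\cdot+e_i)=f\}$. Then $C$ consists of the constant functions, and $\delta_0$ is fixed by $T_\sigma$ for every order $\sigma$. A point obtained from $\delta_0$ by affine combinations and projections onto at most $m-2$ of the sets has sum $1$ and is supported on a proper subgroup of $G$. So it is not in $C$.

Two published algorithms are covered by these obstructions. For $r=m\ge4$, the cyclic algorithm of \cite{ACG} uses only $m<N(m,m)$ orders, so the result for $m=3$ in Section \ref{sec:special} does not extend. Algorithm 3 of \cite{CM} uses the strings $(1,\ldots,r)$, $2\le r\le m$. For $m\ge3$ this family is inadequate: apply Lemma \ref{lem:orbit} on $\mathbb Z$ with $\omega_0=0$, $g_1(t)=g_2(t)=1-t$, and $g_i(t)=-t$ for $i\ge3$. In neither case can the interior point assumption be dropped in exchange for a shadow.

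Finally, omitting even one set from each operator makes the count linear.

\begin{thm}[Shorter strings]\label{thm:short}
If $2\le r<m$, then $m-1\le N(m,r)\le3(m-1)$.
\end{thm}

\begin{proof}
For $j=2,\ldots,m$ choose a string $\tau_j$ of length $r-1$ that avoids $1$ and $j$. This is possible because $r-1\le m-2$. Let $W$ consist of the strings
\[
(1,\tau_j),\qquad(\tau_j,1),\qquad(\tau_j,j)\qquad(j=2,\ldots,m),
\]
and let $x\in F_W$. The first two strings give \eqref{eq:hyp} for $U=\{1\}$ and $M=V_{\tau_j}$, so $V_{\tau_j}x=R_1x$ by Lemma \ref{lem:cancel}. The third string then gives $R_jR_1x=x$. Hence
\[
P_1x=\tfrac12(x+R_1x)=P_jR_1x\in C_j
\]
for every $j$, and $W$ is adequate.

Now let $|W|\le m-2$. For $a\in\RR^m$ consider the involutions $g_i(t):=a_i-t$ of $\RR$. The requirement that a string return $0$ to itself is one homogeneous linear equation in $a$. The solutions of the equations for $W$ form a space of dimension at least $2$, so some solution has $a_i\ne a_j$ for some $i,j$. Then $g_ig_j$ is a nonzero translation, the orbit of $0$ is infinite, and Lemma \ref{lem:orbit} applies.
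\end{proof}

For $r=2$ the lower bound is attained by the anchored strings $(1,j)$ of \cite{BNP}, in view of \eqref{eq:two}. We have not determined $N(m,r)$ exactly for $2<r<m$.

\end{document}
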